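\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\egaldef}{\stackrel{\mathrm{def}}{=}}
\DeclareMathOperator{\osc}{osc}

\title{Belief Propagation and Hoeffding's lemma:\\
a short proof of the stability criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the criterion of Furtlehner, Lasgouttes and
de La Fortelle, by which a fixed point of belief propagation (BP) is
stable exactly when a matrix $J$ built from its beliefs has spectral
radius below $1$. The idea is to read the BP update as a difference of
two Bernoulli cumulant generating functions. Hoeffding's lemma then
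bounds its distance to $J$ everywhere, and the criterion follows from
this one inequality, together with an explicit basin of attraction. No
change of model, projection or linearization theorem is involved. A toy
model shows which meaning of stability makes the criterion an
equivalence.
\end{abstract}

\section{Introduction}

A traffic prediction system based on belief propagation~\cite{Pearl}
stores its historical data as a fixed point of the algorithm. The data
can be retrieved only if the iteration is attracted by that point, and
one would like to check this from the data alone. Furtlehner, Lasgouttes
and de La Fortelle gave such a test for binary
variables~\cite[Proposition~4.5]{FLL}. It is the central theoretical
result of their paper, and it was later used to relate the dynamics of BP
to the Bethe free energy~\cite{WF09}.

The existing proofs follow two routes. The first one \emph{changes the
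model}: the potentials are rewritten in terms of the beliefs, the new
algorithm is shown to be conjugate to the old one, and its Jacobian is
computed in message ratios~\cite{FLL,WF09}. The second one
\emph{changes the Jacobian}: the unnormalized update is differentiated,
and the directions that merely rescale the messages are removed by a
projector or a quotient~\cite{MLF11,MLF12}. An extension to exponential
families is given in~\cite{WF11}. In all cases, the passage from the
Jacobian to the behavior of the iterates is left to the general theory of
linearization.

Here these steps are replaced by a single inequality,
\eqref{eq:key} below, obtained directly from the definition of the
beliefs. It identifies the linear part of the update and controls the
rest at the same time, so that the complete nonlinear statement takes
only a few more lines. The whole proof consists of
Sections~\ref{sec:step} and~\ref{sec:stab}.

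Several ingredients come from earlier work. Ihler, Fisher and
Willsky~\cite{IFW} measure messages by their ratio to reference messages,
and use the dynamic range of this ratio. Mooij and Kappen~\cite{MK}
differentiate the update in logarithmic coordinates. Martin, Lasgouttes
and Furtlehner~\cite[Section~4.3]{MLF12} note that this derivative is a
matrix of conditional beliefs, which is the closest argument to ours. The
exact recursion~\eqref{eq:exact} is the logarithm of the one
in~\cite{FLL}. What we add is its direct derivation as a cumulant formula
and the use of Hoeffding's lemma~\cite{Hoeffding} in place of the
Jacobian computation; we have not seen the resulting bound elsewhere. The
Lyapunov function and the instability argument used afterwards are
classical.

Section~\ref{sec:model} fixes the notation and the meaning of stability.
Section~\ref{sec:prop} contains the proof, followed by two complements.
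The threshold case is examined on a toy model in Section~\ref{sec:toy},
and Section~\ref{sec:conclusion} lists some remaining questions.

\section{The model and the algorithm}\label{sec:model}

\subsection{Messages and beliefs}

Let $\G=(\V,\E)$ be a finite graph. A vertex $\alpha$ has a set
$\V(\alpha)$ of $q_\alpha$ neighbors and carries a variable in $\{0,1\}$.
The model is given by nonnegative functions $\phi_\alpha(\sigma)$ and
$\psi_{\alpha\beta}(\sigma,\tau)=\psi_{\beta\alpha}(\tau,\sigma)$. Each
oriented edge carries a message, and BP updates all of them
simultaneously by
\begin{equation}\label{eq:update}
m'_{\alpha\to\beta}(\tau)\propto\sum_{\sigma}
\phi_\alpha(\sigma)\psi_{\alpha\beta}(\sigma,\tau)\,n_{\alpha\to\beta}(\sigma),
\qquad
n_{\alpha\to\beta}(\sigma)\egaldef
\prod_{\gamma\in\V(\alpha)\setminus\{\beta\}}m_{\gamma\to\alpha}(\sigma).
\end{equation}
The sign $\propto$ hides a positive factor that depends on neither
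$\sigma$ nor $\tau$. Messages and beliefs are normalized to have sum $1$.
The beliefs of a fixed point $m^*$ are
\begin{align}
b_\beta(\tau)&\propto
\phi_\beta(\tau)\,n^*_{\beta\to\alpha}(\tau)\,m^*_{\alpha\to\beta}(\tau),
\label{eq:b1}\\
b_{\alpha\beta}(\sigma,\tau)&\propto
\phi_\beta(\tau)\,n^*_{\beta\to\alpha}(\tau)\,
\phi_\alpha(\sigma)\psi_{\alpha\beta}(\sigma,\tau)\,n^*_{\alpha\to\beta}(\sigma).
\label{eq:b2}
\end{align}
By the fixed point equation, the sum of~\eqref{eq:b2} over $\sigma$
is~\eqref{eq:b1}. Hence
\[
b_{\alpha\beta}(\sigma|\tau)\egaldef
\frac{b_{\alpha\beta}(\sigma,\tau)}{b_\beta(\tau)}
\]
is a probability law in $\sigma$. For it to be defined we assume
$b_\beta(\tau)>0$, as is implicit in~\cite{FLL}. The messages $m^*$ are
then positive, while $\psi$ may have zeros.

\subsection{Statement of the stability problem}

We call $m^*$ \emph{stable} if there are $C$ and $\theta<1$ such that,
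from any starting point close enough to $m^*$, the distance to $m^*$
after $n$ updates is at most $C\theta^n$ times the initial distance. This
notion is unaffected by a smooth change of coordinates. In~\cite{FLL} the
word is used in the linearized sense, namely that the Jacobian at $m^*$
has spectral radius below $1$. Both meanings are covered below.

The criterion involves the matrix $J$, indexed by oriented edges, which
acts on vectors $h=(h_{\alpha\beta})$ by
\begin{equation}\label{eq:J}
(Jh)_{\alpha\beta}\egaldef\kappa_{\alpha\beta}H_{\alpha\beta},
\qquad
\kappa_{\alpha\beta}\egaldef b_{\alpha\beta}(1|1)-b_{\alpha\beta}(1|0),
\qquad
H_{\alpha\beta}\egaldef\sum_{\gamma\in\V(\alpha)\setminus\{\beta\}}h_{\gamma\alpha}.
\end{equation}
We write $\rho(J)$ for its spectral radius, and $\|\cdot\|$ for the
maximum norm and the associated operator norm. Finally, $d\ge1$ is an
upper bound for the numbers $q_\alpha-1$, and $c\egaldef d^2/8$.

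\section{Some local properties of the algorithm}\label{sec:prop}

\subsection{One update seen from a fixed point}\label{sec:step}

Positive messages can be written in exactly one way as
\begin{equation}\label{eq:h}
m_{\alpha\to\beta}(\tau)\propto m^*_{\alpha\to\beta}(\tau)\,e^{\tau h_{\alpha\beta}},
\qquad h_{\alpha\beta}\in\R.
\end{equation}
These are smooth coordinates, with $m^*$ at the origin. Let $F$ be the BP
update in these coordinates, and let $\Lambda_p(t)\egaldef\log(1-p+pe^t)$
be the cumulant generating function of a Bernoulli variable with mean $p$.

\begin{prop}\label{prop:step}
For every $h$,
\begin{gather}
F(h)_{\alpha\beta}=\Lambda_{b_{\alpha\beta}(1|1)}(H_{\alpha\beta})
-\Lambda_{b_{\alpha\beta}(1|0)}(H_{\alpha\beta}),\label{eq:exact}\\
\|F(h)-Jh\|\le c\,\|h\|^2.\label{eq:key}
\end{gather}
\end{prop}

\begin{proof}
The quotient of~\eqref{eq:b2} by~\eqref{eq:b1} shows that, at $m^*$, the
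summand in~\eqref{eq:update} is proportional to
$m^*_{\alpha\to\beta}(\tau)\,b_{\alpha\beta}(\sigma|\tau)$. Passing from
$m^*$ to $m$ multiplies this summand by $e^{\sigma H_{\alpha\beta}}$, up
to a constant. Therefore
\begin{equation}\label{eq:cond}
m'_{\alpha\to\beta}(\tau)\propto m^*_{\alpha\to\beta}(\tau)
\sum_\sigma b_{\alpha\beta}(\sigma|\tau)\,e^{\sigma H_{\alpha\beta}},
\end{equation}
which is~\eqref{eq:exact}. Hoeffding's lemma states that
$0\le\Lambda_p(t)-pt\le t^2/8$. (Indeed $\Lambda_p(0)=0$,
$\Lambda_p'(0)=p$, and $\Lambda_p''=\Lambda_p'(1-\Lambda_p')\in[0,1/4]$.)
Thus $F(h)_{\alpha\beta}-\kappa_{\alpha\beta}H_{\alpha\beta}$ is a
difference of two numbers in $[0,H_{\alpha\beta}^2/8]$, and
$|H_{\alpha\beta}|\le d\|h\|$.
\end{proof}

By~\eqref{eq:key}, $J$ is the Jacobian of $F$ at $0$. This is already the
criterion in its linearized sense.

\subsection{Stability of the fixed points}\label{sec:stab}

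\begin{prop}[the criterion of~\cite{FLL}]\label{prop:main}
The stability of a BP fixed point depends only on its beliefs. It holds
if and only if $\rho(J)<1$, and in particular when
\begin{equation}\label{eq:suff}
(q_\alpha-1)\,\bigl|b_{\alpha\beta}(1|1)-b_{\alpha\beta}(1|0)\bigr|<1
\qquad\text{for all }\alpha\in\V,\ \beta\in\V(\alpha).
\end{equation}
\end{prop}

\begin{proof}
By~\eqref{eq:exact}, the beliefs determine the whole map $F$.

Suppose $\rho(J)<1$. Then $S\egaldef\sum_{n\ge0}\|J^n\|$ is finite, and
the norm $L(h)\egaldef\sum_{n\ge0}\|J^nh\|$ satisfies
$\|h\|\le L(h)\le S\|h\|$ and $L(Jh)=L(h)-\|h\|$. On the ball
$L(h)\le1/(2cS)$, inequality~\eqref{eq:key} gives
\[
L(F(h))\le L(h)-\|h\|+cS\|h\|^2\le L(h)-\tfrac12\|h\|
\le\Bigl(1-\frac1{2S}\Bigr)L(h).
\]
This ball is thus invariant, and the fixed point is stable.

Conversely, suppose $\|F^n(h)\|\le C\theta^n\|h\|$ for all $n$ and all
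small $h$. For any $h$, \eqref{eq:key} and induction on $n$ give
$F^n(th)/t\to J^nh$ as $t\to0$. Hence $\|J^n\|\le C\theta^n$ and
$\rho(J)\le\theta<1$.

Finally, \eqref{eq:suff} says that $\|J\|<1$, and $\rho(J)\le\|J\|$.
\end{proof}

\paragraph{Remark.}
The proof shows that the ball $\|h\|\le4/(dS)^2$ is attracted by the
fixed point. Under~\eqref{eq:suff}, the bound
$\|F(h)\|\le(\|J\|+c\|h\|)\|h\|$ shows that the ball
\[
\|h\|<8\,(1-\|J\|)/d^2
\]
is attracted as well. This radius does not involve the size of the graph.

\subsection{Escape from a fixed point}

This subsection and the next one are complements, not needed for the
criterion. Above the threshold, the fixed point fails to be stable even
in the weaker sense of Lyapunov. We derive this from~\eqref{eq:key} by a
standard argument (compare~\cite[Section~5.1]{Henry}).

\begin{prop}\label{prop:escape}
If $\rho(J)>1$, there is $\delta>0$ such that orbits of $F$ starting
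arbitrarily close to $0$ reach the set $\|h\|\ge\delta/2$.
\end{prop}

\begin{proof}
Write $\rho=\rho(J)$. Choose $r\in(\rho,\rho^2)$ and $M$ with
$\|J^n\|\le Mr^n$ for all $n$, and set $\delta=(\rho^2-r)/(8cM)$. Take a
complex eigenvector $Jv=\lambda v$ with $|\lambda|=\rho$, scaled so that
$\max_{|z|=1}\|\mathrm{Re}(zv)\|=\|\mathrm{Re}\,v\|=1$. Given $N$, let
$u_n=\delta\,\mathrm{Re}(\lambda^{n-N}v)$ and $h_n=F^n(u_0)$. Then
$u_n=J^nu_0$, $\|u_n\|\le\delta\rho^{n-N}$ and $\|u_N\|=\delta$.

We claim that $\|h_n-u_n\|\le\frac\delta2\rho^{n-N}$ for $0\le n\le N$.
This is clear for $n=0$. If it holds for all $k<n$, then
$\|h_k\|\le2\delta\rho^{k-N}$ for these $k$, and
\[
\|h_n-u_n\|=\Bigl\|\sum_{k<n}J^{n-1-k}\bigl(F(h_k)-Jh_k\bigr)\Bigr\|
\le4cM\delta^2\sum_{k<n}r^{n-1-k}\rho^{2(k-N)}
\le\frac\delta2\,\rho^{2(n-N)},
\]
which proves the claim, since $n\le N$. So $\|h_N\|\ge\delta/2$, whereas
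$\|h_0\|\le\delta\rho^{-N}$ is arbitrarily small.
\end{proof}

\subsection{Variables with more than two states}

The linearization for an arbitrary finite set of states is known
from~\cite{MLF11,WF11}. The proof above extends to that case with the
same constant. Replace $\tau h_{\alpha\beta}$ in~\eqref{eq:h} by a
function $h_{\alpha\beta}(\tau)$, taken modulo constants, and put
$\|h\|=\max_{\alpha\beta}\osc h_{\alpha\beta}$, where $\osc=\max-\min$.
The derivation of~\eqref{eq:cond} is unchanged, and we obtain $F$ and
define $J$ by
\[
F(h)_{\alpha\beta}(\tau)=\log\sum_\sigma
b_{\alpha\beta}(\sigma|\tau)\,e^{H_{\alpha\beta}(\sigma)},
\qquad
(Jh)_{\alpha\beta}(\tau)\egaldef\sum_\sigma
b_{\alpha\beta}(\sigma|\tau)\,H_{\alpha\beta}(\sigma).
\]
In its general form~\cite{Hoeffding}, Hoeffding's lemma states that
$0\le\log\mathbb{E}e^X-\mathbb{E}X\le\ell^2/8$ whenever $X$ takes values
in an interval of length $\ell$. Since $\osc H_{\alpha\beta}\le d\|h\|$,
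this gives~\eqref{eq:key}, and hence Propositions~\ref{prop:main}
and~\ref{prop:escape}. In~\eqref{eq:suff}, $|\kappa_{\alpha\beta}|$ is
replaced by Dobrushin's coefficient
$\max_{\tau,\tau'}\frac12\sum_\sigma
|b_{\alpha\beta}(\sigma|\tau)-b_{\alpha\beta}(\sigma|\tau')|$,
which bounds the ratio of $\osc\,(Jh)_{\alpha\beta}$ to
$\osc H_{\alpha\beta}$.

\section{A toy model at the threshold}\label{sec:toy}

One might hope to keep the equivalence of Proposition~\ref{prop:main}
when stability means only that nearby orbits stay nearby, or converge.
The following two examples show that no criterion based on $J$ can do so.

Let $\G$ be the complete graph on four vertices, and let $B$ be a
positive symmetric probability table on $\{0,1\}^2$ with marginal $p$.
As in~\cite{FLL}, take $\phi_\alpha=p$ and
$\psi_{\alpha\beta}(\sigma,\tau)=B(\sigma,\tau)/(p(\sigma)p(\tau))$.
By~\eqref{eq:update} and~\eqref{eq:b2}, the uniform messages form a fixed
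point with edge beliefs $B$. Consider
\[
B_1=\frac18\begin{pmatrix}3&1\\1&3\end{pmatrix},
\qquad
B_2=\frac19\begin{pmatrix}5&1\\1&2\end{pmatrix}.
\]
The pair $(b(1|0),b(1|1))$ equals $(1/4,3/4)$ for $B_1$ and $(1/6,2/3)$
for $B_2$. Both give $\kappa=1/2$, and therefore the same matrix $J$. It
is nonnegative with row sums $1$, so $\rho(J)=1$.

For $B_1$, formula~\eqref{eq:exact} reads
$F(h)_{\alpha\beta}=g(H_{\alpha\beta})$, with
\[
g(t)=\log\frac{1+3e^t}{3+e^t},\qquad g'(t)=\frac4{5+3\cosh t}.
\]
The function $g$ is odd and increasing, and $g'(t)<1/2$ for $t\ne0$.
Hence $\|F(h)\|\le g(2\|h\|)<\|h\|$ for $h\ne0$. The norm decreases along
every orbit, and its limit $s$ satisfies $s\le g(2s)$, so $s=0$. The
fixed point attracts all positive messages, though not at an exponential
rate.

For $B_2$, take all the $h_{\alpha\beta}$ equal to $\log\eta$. The update
becomes the increasing map
\[
\eta\longmapsto\frac{2+4\eta^2}{5+\eta^2}
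=\eta+\frac{(\eta-1)^2(2-\eta)}{5+\eta^2}.
\]
Every orbit starting in $(1,2)$ increases to $2$, so the fixed point
$\eta=1$ is unstable in the sense of Lyapunov.

The equivalence of~\cite{FLL} must therefore be read in the linearized or
the exponential sense. For the weaker notions,
Propositions~\ref{prop:main} and~\ref{prop:escape} decide every case with
$\rho(J)\ne1$, and $J$ does not decide the remaining one.

\section{Conclusion and perspectives}\label{sec:conclusion}

Seen from a fixed point, a BP update is the logarithm of a conditional
expectation of an exponential. Exchanging the logarithm and the
expectation produces $J$, and Hoeffding's lemma bounds the error. The
stability criterion and a basin of attraction follow from that bound.
Two questions are left open here:
\begin{itemize}
\item the constant $c$ ignores the beliefs. Bounds of Bennett or
Bernstein type might give larger basins when the variables are strongly
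biased, as they are on roads that are rarely congested;
\item when $\rho(J)=1$, the dynamics is still determined by the beliefs
through~\eqref{eq:exact}. It would be useful to have a test on a general
graph in terms of their higher conditional cumulants.
\end{itemize}

\end{document}
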